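# The Sample Complexity of Lifting a Ground Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a metric between probability measures can preserve the ground metric, as the Wasserstein distance does, and still be estimated at a dimension-free rate, as the Maximum Mean Discrepancy (MMD) can. This was the goal of MMD-regularized unbalanced optimal transport (MMD-UOT). We prove that no construction achieves it for all ground metrics, and we determine what is achievable.

Consider any metric that is dominated by $W_\infty$ and is at least a fixed fraction of $W_1$ on measures with $r$ atoms. Over ground spaces of dimension $d$, the optimal worst-case sample complexity of such a metric is $\Theta(rd)$, for all $r$ from $1$ to $2^{\Omega(d)}$. The lower bound holds for every estimator and assumes no convexity or duality. The factor $d$ is the cost of the triangle inequality: on the same hard spaces, MMD-UOT meets the other requirements with $O(r)$ samples. In particular, MMD-UOT is not a metric in general. We also prove polynomial lower bounds for norms on $\mathbb R^d$ and find the optimal order for every $\ell_p$ norm. Finally, we show that the metric variant of MMD-UOT can need exponentially many samples for every kernel that preserves the ground metric.

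## 1 Introduction

Optimal transport (OT) turns a metric on data points into a metric on distributions. This is called *lifting* the ground metric, and it is the main reason to use OT in applications. Its drawback is statistical: estimating the Wasserstein distance takes a number of samples exponential in the dimension (Niles-Weed & Rigollet, 2022). MMD has dimension-free estimation error. However, its restriction to point masses is a Hilbert-space distance, so it cannot reproduce most ground metrics.

Manupriya et al. (2024) proposed MMD-UOT to combine the two. They sought three properties for an arbitrary ground metric: metricity, lifting, and freedom from the curse of dimensionality. Their proposal raises questions that go beyond the choice of regularizer:

- Can any distance between measures have all three properties?
- If not, how many samples does the best lifting metric need, and how does this grow as it preserves more of the Wasserstein geometry?
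- Can a well-chosen kernel attain the optimum?

We answer these questions. Call a discrepancy a lift of order $r$ if it is at most $W_\infty$, and at least a fixed fraction of $W_1$ on measures with $r$ atoms. Order one asks only that distances between point masses be preserved up to a constant.

Our main result (Theorem 4.1) constructs a space with at most $2^d$ points on which every *metric* lift of order $r$ needs $\Omega(rd)$ samples, whatever the estimator. An integral probability metric (IPM) matches this bound on every $d$-dimensional space (Theorem 4.2). Thus one formula runs from the linear cost of preserving point masses to the exponential cost of preserving the whole Wasserstein distance.

The result contradicts the metricity statement of Manupriya et al. (2024, Corollary 4.2). We give a direct counterexample to that statement in Remark 4.4. MMD-UOT does have the other two properties on finite spaces (Proposition 4.3), so the triangle inequality is what costs the factor $d$. Table 1 compares the options.

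Our contributions are:

- A sharp bound $\Theta(rd)$ on the sample complexity of lifting, over all metrics and all estimators. On the unit ball of $C[0,1]$, no lifting metric has any uniform estimation rate.
- Bounds for normed spaces. Some norms on $\mathbb R^d$ force $\Omega(\sqrt d)$ samples for convergence of the empirical measure. For $\ell_p^d$ with $p\ge2$, the answer is $\Theta(\min\{p,\log d\})$.
- An analysis of the IPM generated by the Lipschitz functions in a kernel ball. It can be an exact, dimension-free lift for ground metrics of negative type. On expanders it needs $2^{\Omega(d)}$ samples whenever it is a lift.

Proofs are in Appendix B. The published results that they use are stated in Appendix A.

**Table 1.** Worst-case sample size over finite spaces of dimension $d$, at fixed distortion and a fixed small accuracy. Here $\mathcal U$ is MMD-UOT and $\mathcal I$ is its metric variant.

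| Discrepancy | Triangle inequality | Lifts the ground metric | Samples |
|---|---|---|---|
| $W_1$ | ✓ | ✓ | $2^{\Theta(d)}$ |
| $\mathcal U_{k,\lambda}$ of Proposition 4.3 | ✗ | ✓ (order $r$) | $O(r)$ |
| $\mathcal I_{k,\lambda}$ with $k$, $\lambda$ bounded | ✓ | ✗ | $O(1)$ |
| $\mathcal I_{k,\lambda}$ tuned to lift | ✓ | ✓ | $2^{\Omega(d)}$ |
| Best possible metric | ✓ | ✓ (order $r$) | $\Theta(rd)$ |

## 2 Preliminaries

**Notations.** Unless stated otherwise, $(\mathcal X,c)$ is a compact metric space of diameter at most $1$, and $\mu,\nu$ are probability measures on it. We write $\hat\mu_m$ for the empirical measure of $m$ independent samples from $\mu$. The set of $1$-Lipschitz functions is $\mathrm{Lip}$, and $[n]=\{1,\dots,n\}$. The letter $C$ denotes an absolute constant that may differ between statements.

We say that $\mathcal X$ has *dimension at most* $d\ge1$ if it can be covered by $(3/\epsilon)^d$ balls of radius $\epsilon$ for each $\epsilon\in(0,1]$. This includes subsets of $d$-dimensional normed spaces, spaces of doubling dimension $d$, and spaces with at most $2^d$ points.

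**IPMs and Wasserstein distances.** A class $\mathcal G$ of functions generates the IPM $\gamma_{\mathcal G}(\mu,\nu)=\sup_{f\in\mathcal G}|\int f\,d(\mu-\nu)|$. Kantorovich–Rubinstein duality gives $W_1=\gamma_{\mathrm{Lip}}$. The distance $W_\infty(\mu,\nu)$ is the least $\eta$ for which some coupling is supported on $\{c\le\eta\}$. It dominates every $W_p$.

**MMD-UOT.** For a continuous kernel $k$, let $\mathcal G_k(\lambda)$ be the ball of radius $\lambda$ in its reproducing kernel Hilbert space (RKHS), and let $\mathrm{MMD}_k=\gamma_{\mathcal G_k(1)}$. Define
$$\mathcal U_{k,\lambda}(\mu,\nu)=\inf_{\pi\ge0}\int c\,d\pi+\lambda\,\mathrm{MMD}_k(\pi_1,\mu)+\lambda\,\mathrm{MMD}_k(\pi_2,\nu),\qquad \mathcal I_{k,\lambda}=\gamma_{\mathrm{Lip}\cap\mathcal G_k(\lambda)},$$
where $\pi_1,\pi_2$ are the marginals of the non-negative measure $\pi$. Bounding each term of the objective from below gives
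$$\mathcal U_{k,\lambda}(\mu,\nu)\ge\int f\,d\mu+\int g\,d\nu\quad\text{if } f,g\in\mathcal G_k(\lambda)\text{ and } f(x)+g(y)\le c(x,y)\ \ \forall x,y.\tag{1}$$
Taking $g=-f$, and testing with an optimal coupling or a diagonal plan, we get $\mathcal I_{k,\lambda}\le\mathcal U_{k,\lambda}\le\min\{W_1,\lambda\,\mathrm{MMD}_k\}$. For independent $X,X'\sim\mu$,
$$\mathbb E\,\mathrm{MMD}_k^2(\hat\mu_m,\mu)=\big(\mathbb E\,k(X,X)-\mathbb E\,k(X,X')\big)/m.\tag{2}$$

**Lifts.** Let $r\ge1$ be an integer and $K\ge1$. A non-negative function $D$ on pairs of probability measures is an *$(r,K)$-lift* if

1. $D(\mu,\nu)\le W_\infty(\mu,\nu)$ for all $\mu,\nu$;
2. $D(\mu,\nu)\ge W_1(\mu,\nu)/K$ whenever $\mu$ and $\nu$ each have at most $r$ support points.

It is a *metric lift* if it is also a metric. We call $K$ the distortion.

**Estimation error.** The minimax risk and the empirical error of $D$ are
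$$R_m(D)=\inf_{\hat D}\sup_{\mu,\nu}\mathbb E\,|\hat D-D(\mu,\nu)|,\qquad E_m(D)=\sup_\mu\mathbb E\,D(\hat\mu_m,\mu).$$
Here $\hat D$ is any estimator using $m$ independent samples from each measure. It may depend on $\mathcal X$ and $D$. If $D$ is a metric, the plug-in estimator gives $R_m(D)\le2E_m(D)$.

## 3 Related Work

The slow convergence of empirical measures in Wasserstein distance is well understood (Weed & Bach, 2019). Faster substitutes include Gaussian smoothing (Goldfeld et al., 2020), max-slicing (Boedihardjo, 2024), and hierarchical IPMs (Catalano & Lavenant, 2024). Each uses special structure of the ground space. Sinkhorn divergences also have parametric rates (Genevay et al., 2019), but their square roots can violate the triangle inequality (Lavenant et al., 2024). These works, and the minimax bounds of Niles-Weed & Rigollet (2022), analyze a given distance. In our lower bound, the distance itself may be designed for the space.

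Our upper bound uses standard tools. Minima of weighted distance functions define the observable Wasserstein distances of dos Santos et al. (2026), who study which measures they identify. The low complexity of Kantorovich potentials when one measure has small support underlies the work of Hundrieser et al. (2024). We combine such test functions with the entropy integral. The new part is that nothing does better.

The closest lower bounds come from metric embedding theory. Cubes and expanders do not embed in Hilbert space with bounded distortion (Enflo, 1969; Linial et al., 1995), which rules out MMD as a general lift. Mendel & Naor (2008) and Lafforgue (2009) rule out mean embeddings into Banach spaces of nontrivial type. These arguments use the linear structure of the target, whereas we assume only the triangle inequality and the existence of an estimator. Like Lafforgue, we sum many small bounds along a path. Ours come from the $\chi^2$ method for mixtures (Ingster & Suslina, 2003).

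Our construction uses graphs of large girth, but girth alone is not the obstruction. Cheng & Wang (2026) embed large-girth expanders coarsely in a super-reflexive space. Finally, the use of random-walk smoothing against a Hilbert norm in Theorem 4.9 follows an idea of Naor (2017).

## 4 The Sample Complexity of Lifting

We begin with the main result.

**Theorem 4.1 (Lower bound).** *Let $K\ge1$, $r\ge1$ and $d\ge CK^2\log(2rK)$. There is a metric space with at most $2^d$ points on which every metric $(r,K)$-lift $D$ satisfies*
$$R_m(D)\ge\frac1{272K^2}\qquad\text{for all } m\le\frac{rd}{CK^2}.$$
*If $D$ is an IPM, then for every $m$,*
$$R_m(D)\ge\frac1{272K^2}\min\Big\{1,\sqrt{\frac{rd}{CK^2m}}\Big\}.$$

The proof is in Appendices B.1–B.4. The idea is as follows. A vertex $u$ of a graph and a hidden sign vector $\sigma$ determine a small cloud of points $\mu_{u,\sigma}$. We move the cloud in two ways.

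- A *flip* replaces $\sigma$ by $-\sigma$. Few samples cannot distinguish a flip from no move, so an estimable $D$ gives it small length on average.
- A *slide* moves $u$ along the edge labelled $\sigma$. It is short in $W_\infty$, hence in $D$. Afterwards $\sigma$ is again independent of the vertex.

Alternating the two moves gives a path that is short in $D$. Large girth lets us choose a ground metric in which the ends of every such path are far apart.

**Theorem 4.2 (Optimal lift).** *Let $\mathcal X$ have dimension at most $d$, and let $r\ge1$. There is an IPM $D\le W_1$ that is a metric $(r,1)$-lift and satisfies $E_m(D)\le C\sqrt{rd/m}$.*

The proof is in Appendix B.5. For fixed $K$ and a fixed accuracy below $1/(272K^2)$, the two theorems give the sample complexity $\Theta(rd)$. Among IPMs, they give the optimal risk $\Theta(\min\{1,\sqrt{rd/m}\})$ at every sample size. Allowing a constant distortion therefore gains only a constant factor over exact lifting.

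The next result identifies the source of the factor $d$.

**Proposition 4.3 (Lifting without metricity).** *Let $\mathcal X$ be finite, $k(x,y)=\frac12(1+\mathbf 1_{x=y})$ and $\lambda=2\sqrt r$. Then $\mathcal U_{k,\lambda}$ is a symmetric $(r,1)$-lift that vanishes only when $\mu=\nu$, and $R_m(\mathcal U_{k,\lambda})\le\sqrt{8r/m}$.*

The proof is in Appendix B.6.

**Remark 4.4.** Corollary 4.2 of Manupriya et al. (2024) states that $\mathcal U_{k,\lambda}=\mathcal I_{k,\lambda}$, and hence that MMD-UOT is a metric. This fails even on the line. Let $\mu$ be uniform on $100$ points of $(0,0.1]$, and let $\nu$ be uniform on $100$ points of $[0.9,1)$. Let $\mathcal X$ consist of these points together with $0$ and $1$. For the kernel above and $\lambda=2$,
$$\mathcal U(\delta_0,\delta_1)=1,\qquad \mathcal U(\delta_0,\mu)+\mathcal U(\mu,\nu)+\mathcal U(\nu,\delta_1)\le0.1+2\,\mathrm{MMD}_k(\mu,\nu)+0.1=0.4 .$$
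Their proof replaces a dual variable by a $c$-transform, which need not stay in the RKHS ball. Their duality theorem is not affected.

In infinite dimensions, the obstruction survives a substantial weakening of all three requirements.

**Corollary 4.5 (No uniform rate).** *Let $\mathcal X$ be a metric space containing an isometric copy of every finite metric space of diameter at most $1$, such as the unit ball of $c_0$ or $C[0,1]$. Let $D\ge0$ be defined on pairs of finitely supported probability measures. Suppose that*

1. *$D(\mu,\nu)\le B\,(D(\mu,\xi)+D(\xi,\nu))$ for a fixed $B\ge1$ and all $\mu,\nu,\xi$;*
2. *$\omega(\eta):=\sup\{D(\mu,\nu):W_\infty(\mu,\nu)\le\eta\}$ tends to $0$ as $\eta\to0$;*
3. *$a:=\inf\{D(\delta_x,\delta_y):c(x,y)\ge1/2\}$ is positive.*

*Then $\inf_mR_m(D)>0$.*

The first condition allows any power of a metric. The proof is in Appendix B.7.

### 4.1 Normed Spaces

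A polynomial dependence on the dimension persists for vector data. In this subsection, $\mathcal X$ is a ball of diameter $1$.

**Theorem 4.6 (General norms).** *For every $K\ge1$ there is a constant $C_K$ with the following property. For every $d\ge C_K$, there is a norm on $\mathbb R^d$ for which every metric $(1,K)$-lift satisfies*
$$E_m(D)\ge\frac1{272K^2}\ \text{ for } m\le\frac{\sqrt d}{C_K},\qquad R_m(D)\ge\frac1{272K^2}\ \text{ for } m\le\frac{d^{1/3}}{C_K}.$$

**Corollary 4.7 ($\ell_p$ norms).** *Consider $\ell_p^d$ with $2\le p\le\infty$ and $d\ge4$, and put $q=\min\{p,\log_2d\}$. Some metric $(1,1)$-lift has $E_m(D)\le C\sqrt{q/m}$. If $q\ge CK^2\log(2K)$, every metric $(1,K)$-lift has $R_m(D)\ge1/(CK^2)$ for $m\le q/(CK^2)$.*

The proofs are in Appendices B.8 and B.9. For $1\le p\le2$, the next proposition gives a dimension-free lift.

### 4.2 Kernel-Based Lifts

The natural way to restore the triangle inequality in MMD-UOT is to use $\mathcal I_{k,\lambda}$ instead. This works for an important class of spaces. Recall that $c$ has *negative type* if
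$$k_0(x,y)=c(x,o)+c(y,o)-c(x,y)$$
is a positive semidefinite kernel, where $o$ is a base point (Lyons, 2013; Sejdinovic et al., 2013). Examples include trees, spheres, and $\ell_p$ for $1\le p\le2$.

**Proposition 4.8 (Negative type).** *If $c$ has negative type, there is a kernel $k$ for which $\mathcal I_{k,1}$ is a metric $(1,1)$-lift and $E_m(\mathcal I_{k,1})\le\sqrt{2/m}$.*

By comparison, every MMD has distortion at least $\sqrt d$ on the ball of $\ell_1^d$ (Enflo, 1969). For general ground metrics, however, no choice of kernel is efficient.

**Theorem 4.9 (Exponential cost for every kernel).** *For every integer $d\ge C$ there is a metric space with $2^d$ points and the following property. Let $K\ge1$ satisfy $d\ge CK\log(2K)$. For every kernel $k$ and every $\lambda>0$, if $\mathcal I_{k,\lambda}$ is a $(1,K)$-lift, then*
$$R_m(\mathcal I_{k,\lambda})\ge\frac1{CK^2}\qquad\text{for all } m\le2^{d/(CK)}.$$

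On the same space, the exact lift of Theorem 4.2 needs only $O(d)$ samples. The proofs are in Appendices B.10 and B.11.

## 5 Conclusion

Metricity, lifting and dimension-free estimation are incompatible for general ground metrics. Preserving the Wasserstein geometry of $r$-point measures costs $\Theta(rd)$ samples with the triangle inequality, while $O(r)$ suffice on finite spaces without it. These are worst-case statements. Spaces of negative type, including Euclidean space, have dimension-free metric lifts of order one.

Several questions remain open. For the worst norm on $\mathbb R^d$, the sample size for empirical convergence lies between $\sqrt d$ and $d$. We have not optimized the dependence on $K$, and the sharp decay for $m\gg rd$ is proved only for IPMs. It would also be useful to characterize the spaces that admit dimension-free metric lifts.

## A Preliminaries

### A.1 Results from the Literature

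**(F1) Graphs of large girth.** For $q\ge2$ and $g\ge3$, there is a $q$-regular graph of girth at least $g$ with at most $4q^g$ vertices (Erdős & Sachs, 1963). Its bipartite double cover has girth at least $g$ and at most $8q^g$ vertices. By König's theorem, the edges of the cover can be coloured with $q$ colours so that each vertex meets exactly one edge of each colour.

**(F2) Expanders.** For all large $N$, there is a $20$-regular graph on $N$ vertices whose random-walk matrix has norm at most $1/2$ on mean-zero functions. This follows from Friedman (2008), since $2\sqrt{19}<10$.

**(F3) Entropy integral.** Let $\mathcal G$ be a class of continuous functions with values in $[0,2]$ and sup-norm covering numbers $N(\epsilon)$. Then
$$\mathbb E\,\gamma_{\mathcal G}(\hat\mu_m,\mu)\le Cm^{-1/2}\int_0^1\sqrt{\log(2N(\epsilon))}\,d\epsilon$$
(van der Vaart & Wellner, 1996, Section 2.14).

### A.2 From Testing to Estimation

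The following is a form of Le Cam's method.

**Lemma A1.** *Let $(\mu,\nu)$ be a random pair of measures on a finite set, and let $\mu_0$ be fixed. Suppose that $\mathbb E[\mu^{\otimes m}\otimes\nu^{\otimes m}]$ is within total variation distance $\kappa$ of $\mu_0^{\otimes2m}$. If $D\ge0$ and $D(\mu_0,\mu_0)=0$, then for every $a>0$,*
$$\mathbb E\min\{D(\mu,\nu),a\}\le2R_m(D)+a\kappa.$$

*Proof.* Take an estimator with risk $\epsilon$, and clip it to $[0,a]$. The result $\tilde D$ estimates $\min\{D,a\}$ with risk at most $\epsilon$. Its mean under $\mu_0^{\otimes2m}$ is at most $\epsilon$, so its mean under the mixture is at most $\epsilon+a\kappa$. The latter mean is also at least $\mathbb E\min\{D(\mu,\nu),a\}-\epsilon$. ∎

## B Proofs

We first give the construction in a general form that serves Theorem 4.1, Corollary 4.5 and Theorem 4.6.

### B.1 The Ground Space

Fix an integer $T\ge1$, a number $\delta\in(0,1/2]$, and a nonempty set $\Sigma=-\Sigma\subset\{\pm1\}^n$. Fix also a finite set $A$ of colours and maps $a_1,\dots,a_L:\Sigma\to A$ such that

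- **(H1)** $a_l(\sigma)\ne a_l(-\sigma)$ for all $l$ and $\sigma$;
- **(H2)** if $\sigma\ne\tau$, then $a_l(\sigma)=a_l(\tau)$ for at most $\delta L$ values of $l$.

The choice $L=1$, $A=\Sigma$, $a_1=\mathrm{id}$ always qualifies.

Take the coloured graph of (F1), with colour set $A$ and girth at least $g=T+\lceil T/\delta\rceil$. Let $V$ be its vertex set. For $u\in V^L$ and $\sigma\in\Sigma$, define $u\cdot\sigma\in V^L$ by moving each coordinate $u(l)$ along its edge of colour $a_l(\sigma)$. For fixed $\sigma$, this is a bijection of $V^L$. Each pair $(u,\sigma)$ generates an orbit
$$\sigma^t=(-1)^t\sigma,\qquad u^0=u,\qquad u^{t+1}=u^t\cdot\sigma^t.$$
Let $\mathcal Y=V^L\times[n]\times\{\pm1\}$.

**Lemma B1.** *The set $\mathcal Y$ injects into the ball of radius $1/2$ of a normed space of dimension $(n+1)L|V|$, in such a way that the induced metric satisfies, for all $u,\sigma,j,j',e,e'$:*

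- *(a) $c\big((u,j,e),(u,j',e')\big)\le1/T$;*
- *(b) $c\big((u,j,\sigma_j),(u\cdot\sigma,j,\sigma_j)\big)\le6\delta/T$;*
- *(c) $c\big((u^0,1,\sigma^0_1),(u^T,1,\sigma^T_1)\big)\ge1/2$.*

*Proof.* **Step 1: a test function for each orbit.** Fix $(u,\sigma)$ and $l\in[L]$. By (H1), the walk $u^0(l),\dots,u^T(l)$ alternates between two distinct colours. It therefore never backtracks, and since $T<g$, it is a path.

Delete its $T$ edges, and call the remaining graph $G_l$. Distinct vertices of the path are at distance at least $g-T\ge T/\delta$ in $G_l$, since otherwise the original graph would contain a cycle shorter than $g$. Hence the assignments
$$p_l(u^t(l))=t-\tfrac T2,\qquad \psi_l(u^t(l))=\tfrac12(-1)^t\qquad(0\le t\le T)$$
are $\delta$-Lipschitz for the metric $\min\{\mathrm{dist}_{G_l},T/\delta\}$. Extend both to $V$ with the same Lipschitz constant, and clip them so that $|p_l|\le T/2$ and $|\psi_l|\le1/2$. Define
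$$f_{u,\sigma}(w,j,e)=\frac1L\sum_{l=1}^L\Big[p_l(w(l))+e\,\sigma_j\,\psi_l(w(l))\Big].$$

Three properties are immediate. First, $|f_{u,\sigma}|\le(T+1)/2$. Second, for fixed $w$, changing $(j,e)$ changes $f_{u,\sigma}$ by at most $1$. Third,
$$f_{u,\sigma}(u^t,j,\sigma^t_j)=t-\tfrac T2+\tfrac12.\tag{3}$$

**Step 2: every slide changes the test function little.** We claim that for all $w\in V^L$, $\tau\in\Sigma$ and $j\in[n]$,
$$|f_{u,\sigma}(w\cdot\tau,j,\tau_j)-f_{u,\sigma}(w,j,\tau_j)|\le6\delta.\tag{4}$$
Coordinate $l$ crosses one edge, of colour $a_l(\tau)$. If this edge belongs to $G_l$, the $l$th summand changes by at most $2\delta$.

Otherwise the edge is $\{u^t(l),u^{t+1}(l)\}$ for some $t<T$. Then $a_l(\tau)=a_l(\sigma^t)$, and the summand changes, up to sign, by
$$1+\tau_j\sigma_j\cdot\tfrac12\big((-1)^{t+1}-(-1)^t\big)=1-\tau_j\sigma^t_j .$$
This is $0$ if $\tau=\sigma^t$, and at most $2$ in any case. Since $\sigma^t\in\{\sigma,-\sigma\}$, condition (H2) allows at most $2\delta L$ such coordinates with $\tau\ne\sigma^t$. The average change is therefore at most $2\delta+4\delta$, proving (4).

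**Step 3: the norm.** Map $(w,j,e)$ to the vector indexed by $[L]\times V\times\{0,\dots,n\}$ that, for each $l$, has entry $1$ at $(l,w(l),0)$ and entry $e$ at $(l,w(l),j)$. All other entries are zero. This map is injective, and each $f_{u,\sigma}$ is a linear functional of the image. Set
$$\|v\|=\frac1{T+1}\max\Big\{\delta\|v\|_\infty,\ \max_{u,\sigma}|f_{u,\sigma}(v)|\Big\}.$$
The image lies in the ball of radius $1/2$. A difference $v$ of two image points has $\delta\|v\|_\infty\le2\delta\le1$. Now (a) follows from the second property in Step 1, and (b) follows from (4). By (3), the distance in (c) is at least $T/(T+1)\ge1/2$. ∎

### B.2 The Chain of Measures

Let $\mathcal X=[r]\times\mathcal Y$. Use the metric of Lemma B1 within each copy, and distance $1$ between different copies. From now on, $u=(u_i)\in(V^L)^r$ and $\sigma=(\sigma_i)\in\Sigma^r$, and orbits are formed separately in each copy.

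Let $\mu_{u,\sigma}$ be uniform on the $rn$ points $(i,u_i,j,\sigma_{i,j})$. Let $\xi_{u,\sigma}$ be uniform on the $r$ of these points with $j=1$. Since $\sigma^{t-1}=-\sigma^t$, Lemma B1 gives
$$W_\infty(\xi_{u,\sigma},\mu_{u,\sigma})\le\frac1T,\qquad W_\infty(\mu_{u^{t-1},\sigma^{t-1}},\mu_{u^t,-\sigma^t})\le\frac{6\delta}T,\qquad W_1(\xi_{u^0,\sigma^0},\xi_{u^T,\sigma^T})\ge\frac12.\tag{5}$$
We will follow the chain
$$\xi_{u^0,\sigma^0},\ \ \mu_{u^0,\sigma^0},\ \ \mu_{u^1,-\sigma^1},\ \ \mu_{u^1,\sigma^1},\ \dots,\ \mu_{u^T,-\sigma^T},\ \ \mu_{u^T,\sigma^T},\ \ \xi_{u^T,\sigma^T}.\tag{6}$$
It has two end steps, $T$ slides and $T$ flips.

Let $\Pi$ be a probability measure on $\Sigma$ that is invariant under negation. Draw $u$ uniformly and, independently, $\sigma\sim\Pi^{\otimes r}$. For fixed $\sigma$, the map $u\mapsto u^t$ is a bijection. Hence
$$(u^t,\sigma^t)\ \text{has the same law as}\ (u,\sigma)\ \text{for every } t.\tag{7}$$

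**Lemma B2.** *Take $T=\lceil16K\rceil$ and $\delta=1/(48K)$. Every metric $(r,K)$-lift on $\mathcal X$ satisfies*
$$\mathbb E\,D(\mu_{u,-\sigma},\mu_{u,\sigma})\ge\frac1{68K^2}.$$

*Proof.* Apply the triangle inequality along (6), and use (5):
$$\frac1{2K}\le\frac2T+6\delta+\sum_{t=1}^TD(\mu_{u^t,-\sigma^t},\mu_{u^t,\sigma^t}).$$
Here $2/T+6\delta\le1/(4K)$ and $T\le17K$. Take expectations and use (7). ∎

### B.3 Hiding the Flips

Let $\mu_u$ be uniform on all $2rn$ points $(i,u_i,j,e)$. For $\theta\in(0,1]$, put $\mu^\theta_{u,\sigma}=(1-\theta)\mu_u+\theta\mu_{u,\sigma}$. Its density with respect to $\mu_u$ is $1+\theta e\sigma_{i,j}$. This density does not involve the graph, so $\Sigma$ can be chosen before the graph is built.

**Lemma B3.** *Let $b>0$, $\kappa\in(0,1]$ and $n=\lceil8rb^2/\kappa^2\rceil$. There is a negation-invariant probability measure $\Pi$ on $\{\pm1\}^n$, with support $\Sigma$ of size at most $6re^{2b}/\kappa^2$, such that for every fixed $u$ and whenever $m\theta^2\le rb$,*
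$$\mathrm{TV}\Big(\mathbb E_\sigma\big[(\mu^\theta_{u,-\sigma})^{\otimes m}\otimes(\mu^\theta_{u,\sigma})^{\otimes m}\big],\ \mu_u^{\otimes2m}\Big)\le\kappa.$$

*Proof.* Put $\zeta=\kappa^2/r$ and $J=\lceil2e^{2b}/\zeta\rceil$. Draw $J$ independent uniform sign vectors. Let $\Pi$ select one of them uniformly and multiply it by a uniform sign. Its support has size at most $2J\le6e^{2b}/\zeta$. For independent $\tau,\tau'\sim\Pi$, define
$$M(z)=\mathbb E\,e^{z\langle\tau,\tau'\rangle/n}=\mathbb E\cosh\big(z\langle\tau,\tau'\rangle/n\big).$$
This function is nondecreasing for $z\ge0$. Averaged over the $J$ vectors, $M(2b)$ is at most
$$\frac{e^{2b}}J+\cosh(2b/n)^n\le\frac\zeta2+e^{2b^2/n}\le\frac\zeta2+e^{\zeta/4}\le1+\zeta.$$
Fix a choice of the vectors with $M(2b)\le1+\zeta$.

For independent $\sigma,\sigma'\sim\Pi^{\otimes r}$, let $\rho=(rn)^{-1}\sum_i\langle\sigma_i,\sigma_i'\rangle$. The densities $1+\theta e\sigma_{i,j}$ and $1+\theta e\sigma'_{i,j}$ have inner product $1+\theta^2\rho$ in $L^2(\mu_u)$. The same holds with both signs reversed. The $\chi^2$-divergence of the mixture from $\mu_u^{\otimes2m}$ therefore satisfies
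$$1+\chi^2=\mathbb E(1+\theta^2\rho)^{2m}\le M(2m\theta^2/r)^r\le(1+\zeta)^r\le1+2\kappa^2.$$
Finally, $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le\kappa$. ∎

### B.4 Proof of Theorem 4.1

Set $\kappa=1/(136K^2)$ and $b=d/(CK^2)$, so that $b\ge\log(2rK)$. Take $\Sigma$ from Lemma B3. Build $\mathcal X$ with $T,\delta$ as in Lemma B2, and with $L=1$, $A=\Sigma$.

Then $g=O(K^2)$ and $|\mathcal X|\le16rn|\Sigma|^g$. For an absolute constant $C_1$, this gives
$$\log_2|\mathcal X|\le C_1K^2\big(b+\log(2rK)\big),$$
which is at most $d$ once $C\ge2C_1$.

Let $D$ be a metric $(r,K)$-lift. Then $D\le W_\infty\le1$. Suppose that $m\le rb$. For each fixed $u$, apply Lemmas B3 and A1 with $\theta=a=1$, and average over $u$. With Lemma B2, this gives
$$2\kappa\le\mathbb E\,D(\mu_{u,-\sigma},\mu_{u,\sigma})\le2R_m(D)+\kappa.$$
Hence $R_m(D)\ge\kappa/2=1/(272K^2)$.

If $D$ is an IPM, then $D(\mu^\theta_{u,-\sigma},\mu^\theta_{u,\sigma})=\theta D(\mu_{u,-\sigma},\mu_{u,\sigma})\le\theta$. For arbitrary $m$, take $a=\theta=\min\{1,\sqrt{rb/m}\}$. The same lemmas give $2\kappa\theta\le2R_m(D)+\kappa\theta$, which is the second claim. ∎

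### B.5 Proof of Theorem 4.2

Let $(h_j)_{j\ge1}$ be uniformly dense among the $1$-Lipschitz functions with values in $[0,1]$. These functions separate probability measures. Let $D$ be generated by $\mathcal G_0\cup\mathcal G_1$, where
$$\mathcal G_0=\{2^{-j}h_j:j\ge1\},\qquad \mathcal G_1=\Big\{\min_{i\le r}\big(b_i+c(z_i,\cdot)\big):b_i\in[0,1],\ z_i\in\mathcal X\Big\}.$$
Then $D$ is a metric, and $D\le W_1$.

Suppose that $\mu$ is supported on $z_1,\dots,z_r$. Choose $h\in\mathrm{Lip}$ with values in $[0,1]$ and $\int h\,d(\nu-\mu)=W_1(\mu,\nu)$. The function $\min_i(h(z_i)+c(z_i,\cdot))$ belongs to $\mathcal G_1$. It equals $h$ at each $z_i$ and is at least $h$ everywhere. Hence $D(\mu,\nu)=W_1(\mu,\nu)$.

Approximating each $b_i$ and $z_i$ within $\epsilon/2$ shows that $\mathcal G_1$ has covering numbers at most $(6/\epsilon)^{2rd}$. By (F3), it contributes at most $C\sqrt{rd/m}$ to $E_m(D)$. The class $\mathcal G_0$ contributes at most $\sum_j2^{-j}m^{-1/2}=m^{-1/2}$. ∎

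### B.6 Proof of Proposition 4.3

For a constant $b$ and a function $\varphi$, the norm for this kernel satisfies $\|b+\varphi\|_k^2\le2b^2+2\sum_x\varphi(x)^2$.

Let $\mu,\nu$ have supports $S,S'$ of size at most $r$. Choose $h\in\mathrm{Lip}$ with values in $[0,1]$ and $\int h\,d(\mu-\nu)=W_1(\mu,\nu)$. Put
$$f=h\mathbf 1_S,\qquad g=-1+(1-h)\mathbf 1_{S'}.$$
Then $f\le h$ and $g\le-h$, so $f(x)+g(y)\le c(x,y)$. Both squared norms are at most $2+2r\le\lambda^2$. By (1), $\mathcal U_{k,\lambda}(\mu,\nu)\ge W_1(\mu,\nu)$. Since $\mathcal U_{k,\lambda}\le W_1$ always, it is an $(r,1)$-lift.

Symmetry is clear. A small multiple of any function lies in $\mathrm{Lip}\cap\mathcal G_k(\lambda)$, so $\mathcal U_{k,\lambda}\ge\mathcal I_{k,\lambda}>0$ for distinct measures.

By the triangle inequality for MMD inside the objective, the plug-in error is at most $\lambda\,\mathrm{MMD}_k(\hat\mu_m,\mu)+\lambda\,\mathrm{MMD}_k(\hat\nu_m,\nu)$. By (2), its mean is at most $2\lambda/\sqrt{2m}=\sqrt{8r/m}$. ∎

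### B.7 Proof of Corollary 4.5

The function $D'=\min\{D,a\}$ also satisfies condition 1. Condition 2 gives $D(\mu,\mu)=0$. Choose $T$ with $2B^2\omega(1/T)\le a/4$, and put $H=TB^{2T+2}$. Then choose $\delta\le1/2$ with $H\omega(6\delta)\le a/4$, and set $\kappa=1/(4H)$. None of these choices depends on $m$.

Given $m$, take $\Sigma$ from Lemma B3 with $r=1$ and $b=m$. Embed the space of Lemma B1 isometrically in $\mathcal X$. Apply condition 1 along (6), splitting off the two end steps first. By (5) and (7),
$$a\le2B^2\omega(1/T)+H\omega(6\delta)+H\,\mathbb E\,D'(\mu_{u,-\sigma},\mu_{u,\sigma}).$$
The expectation is therefore at least $a/(2H)=2a\kappa$. By Lemmas B3 and A1, it is at most $2R_m(D)+a\kappa$. Thus $R_m(D)\ge a\kappa/2$ for every $m$. ∎

### B.8 Proof of Theorem 4.6

Take $r=1$, and $T,\delta$ as in Lemma B2.

**A bounded number of colours.** Given $\Sigma$, put
$$Q=\lceil2/\delta\rceil,\qquad A=[Q]\times\{\pm1\},\qquad L=\lceil4\delta^{-2}\ln|\Sigma|\rceil.$$
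Let $a_l(\sigma)=(\chi_l(\sigma),\sigma_1)$, where the $\chi_l(\sigma)$ are independent and uniform in $[Q]$. The second component ensures (H1). By Hoeffding's inequality, a given pair violates (H2) with probability at most $e^{-\delta^2L/2}\le|\Sigma|^{-2}$. Some choice therefore satisfies (H2).

Now $|V|$ is bounded in terms of $K$ alone. So Lemma B1 places $\mathcal Y$ in a ball of diameter $1$ in dimension $O_K(n\log|\Sigma|)$. A lift on this ball restricts to a lift on $\mathcal Y$.

**Minimax risk.** Given an integer $m_0\ge1$, use Lemma B3 with $b=m_0$ and $\kappa=1/(136K^2)$. Then $n=O_K(m_0^2)$ and $\log|\Sigma|=O_K(m_0)$, so the dimension is $O_K(m_0^3)$. The argument of Appendix B.4 gives $R_m(D)\ge1/(272K^2)$ for $m\le m_0$.

**Empirical error.** Take instead $n=2m_0$, $\Sigma=\{\pm1\}^n$ and $\Pi$ uniform. The dimension is $O_K(m_0^2)$. Fix $u$ and $m\le m_0$.

Draw $I$ uniformly from $[n]^m$. Draw $I'$ uniformly among the tuples that have the same pattern of repeated entries as $I$ and share no entry with it. Such tuples exist because $n\ge2m$. By symmetry, $I'$ is also uniform on $[n]^m$. Draw $\sigma$ independently, and obtain $\tau$ from $\sigma$ by reversing the signs at the indices occurring in $I'$. Then $\tau$ is also uniform and independent of $(I,I')$.

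Let $S$ and $S'$ be the empirical measures of the points $(u,j,\tau_j)$, as $j$ runs through $I$ and $I'$ respectively. Given $\tau$, each is distributed as an $m$-sample empirical measure of $\mu_{u,\tau}$. Given $\sigma$, the measure $S$ is distributed as one of $\mu_{u,\sigma}$, and $S'$ as one of $\mu_{u,-\sigma}$.

The triangle inequality along $\mu_{u,\sigma},\,S,\,\mu_{u,\tau},\,S',\,\mu_{u,-\sigma}$ gives
$$\mathbb E\,D(\mu_{u,\sigma},\mu_{u,-\sigma})\le4E_m(D).$$
Lemma B2 now yields $E_m(D)\ge1/(272K^2)$.

Choose the two values of $m_0$ as large as possible subject to each dimension being at most $d/2$. The direct sum of the two spaces with the maximum norm, padded to dimension $d$, has both properties. ∎

### B.9 Proof of Corollary 4.7

For the upper bound, let $D$ be generated by $\mathcal G_0$ from Appendix B.5 and the linear functionals of norm at most $1$. This is a metric $(1,1)$-lift. We have $\|\cdot\|_p\le\|\cdot\|_q\le2\|\cdot\|_p$. For independent uniform signs $e_i$, the inequalities of Khintchine and Minkowski give
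$$\mathbb E\Big\|\sum_ie_ix_i\Big\|_q\le\sqrt q\Big(\sum_i\|x_i\|_q^2\Big)^{1/2}.$$
Symmetrization then gives $E_m(D)\le C\sqrt{q/m}$.

For the lower bound, take the space of Theorem 4.1 with $r=1$, distortion $2K$, and $q$ in place of $d$. It has $N\le2^q$ points, so $N\le d$ and $N^{1/p}\le2$. The map $F(x)=\frac12\big(c(x,z)-\frac12\big)_z$ takes values in the ball of radius $1/2$ of $\ell_p^d$, and
$$c(x,y)/2\le\|F(x)-F(y)\|_p\le c(x,y).$$
A metric $(1,K)$-lift on the ball thus pulls back to a metric $(1,2K)$-lift, and Theorem 4.1 applies. ∎

### B.10 Proof of Proposition 4.8

With $h_j$ as in Appendix B.5, take $k(x,y)=k_0(x,y)+\sum_j2^{-j}h_j(x)h_j(y)$. Each function $2^{-j/2}h_j$ lies in $\mathrm{Lip}\cap\mathcal G_k(1)$, so $\mathcal I_{k,1}$ is a metric.

Given $x,y$, let $f=\frac12(k_0(x,\cdot)-k_0(y,\cdot))$. Up to an additive constant, this is $\frac12(c(y,\cdot)-c(x,\cdot))$. Hence $f\in\mathrm{Lip}$ and $f(x)-f(y)=c(x,y)$. Moreover, $\|f\|_k^2\le\|f\|_{k_0}^2=c(x,y)/2\le1$. So $\mathcal I_{k,1}(\delta_x,\delta_y)=c(x,y)$.

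Finally, $\mathcal I_{k,1}\le\mathrm{MMD}_k$, and the numerator in (2) equals $\mathbb E\,c(X,X')+\sum_j2^{-j}\mathrm{Var}\,h_j(X)\le2$. ∎

### B.11 Proof of Theorem 4.9

Take the graph of (F2) with $N=2^d$ vertices and random-walk matrix $P$. Since $|P^t(x,y)-1/N|\le2^{-t}$, its diameter is at most $d+1$. Let $c$ be the graph distance divided by $2d$, and let $\mu$ be uniform. A graph ball of radius $d/10$ has at most $21^{d/10}\le N/2$ vertices. Hence $\iint c\,d\mu\,d\mu\ge1/40$.

Suppose that $D=\mathcal I_{k,\lambda}$ is a $(1,K)$-lift. Averaging the triangle inequality through $\mu$ gives
$$\mathbb E_{y\sim\mu}D(\delta_y,\mu)\ge\beta:=\frac1{80K}.$$
For each $y$, choose $f_y\in\mathrm{Lip}\cap\mathcal G_k(\lambda)$ with $f_y(y)-\int f_y\,d\mu=D(\delta_y,\mu)$. Put $t=\lfloor\beta d\rfloor$. For large $C$, the hypothesis on $d$ ensures that
$$t\ge\beta d/2\qquad\text{and}\qquad 2^{-t/2}\le\beta^2/96.\tag{8}$$

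**Step 1: smoothing.** Define $\varphi_x=\sum_y(P^t(x,y)-1/N)f_y$. Then $\mathbb E_{x\sim\mu}\varphi_x=0$. The matrix $P$ is symmetric, and $t$ steps move a distance at most $\beta/2$. Therefore
$$\mathbb E_x\varphi_x(x)=\mathbb E_y\Big[(P^tf_y)(y)-\int f_y\,d\mu\Big]\ge\beta/2.\tag{9}$$
The spectral bound, applied in an orthonormal basis of the RKHS, gives $\mathbb E_x\|\varphi_x\|_k^2\le4^{-t}\lambda^2$.

For an oriented edge $(v,w)$, put $Y(x)=2d(\varphi_x(v)-\varphi_x(w))$. This is obtained by applying the matrix $(P^t(x,y)-1/N)$ to a function bounded by $1$. Hence $\mathbb EY=0$, $|Y|\le2$ and $\mathbb EY^2\le4^{-t}$.

**Step 2: adding exponentially many test functions.** Let $x_1,\dots,x_M$ be independent samples from $\mu$, where $M=2^t$, and put $\Phi=\sum_i\varphi_{x_i}$. By independence, $\mathbb E\|\Phi\|_k\le2^{-t/2}\lambda$.

Set $\alpha=(t\ln2)/2$, which is at least $1$ by (8). For $|Y|\le2$ we have $e^{\alpha Y}\le1+\alpha Y+Y^2e^{2\alpha}/4$. Thus $\mathbb Ee^{\alpha Y}\le1+2^{-t}/4$.

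The Lipschitz constant $\Lambda$ of $\Phi$ is the maximum of $\sum_iY(x_i)$ over the $20N$ oriented edges. So $\mathbb Ee^{\alpha\Lambda}\le20Ne^{1/4}\le N^2$. Put $\Lambda_0=3\ln N/\alpha=6d/t\le12/\beta$. Using $z_+\le e^{\alpha z}$, we obtain
$$\mathbb E(\Lambda-\Lambda_0)_+\le1/N.$$

**Step 3: the empirical measure is far from $\mu$.** Let $\hat\mu_M$ be the empirical measure of the $x_i$. Since $D\le1$,
$$\int\Phi\,d(\hat\mu_M-\mu)\le D(\hat\mu_M,\mu)\max\Big\{\Lambda,\frac{\|\Phi\|_k}\lambda\Big\}\le\Lambda_0D(\hat\mu_M,\mu)+(\Lambda-\Lambda_0)_++\frac{\|\Phi\|_k}\lambda.$$
Because $\mathbb E_x\varphi_x=0$, only the diagonal terms $\varphi_{x_i}(x_i)$ contribute to the mean of the left side. By (9), that mean is at least $\beta/2$. By (8), the last two terms on the right have total mean at most $\beta/4$. Hence
$$\mathbb E\,D(\hat\mu_M,\mu)\ge\beta^2/48.$$

**Step 4: testing.** Draw $m$ samples from $\hat\mu_M$ by drawing indices in $[M]$. Conditional on the indices being distinct, and averaged over the $x_i$, these are independent samples from $\mu$. A repeated index has probability at most $m^2/M$. Lemma A1, with $\mu_0=\mu$ and $a=1$, therefore gives
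$$\beta^2/48\le2R_m(D)+m^2/M.$$
For $m\le2^{t/4}$, the last term is at most $\beta^2/96$ by (8). Thus $R_m(D)\ge\beta^2/192$. Since $t\ge d/(160K)$, the theorem follows. ∎
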